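# Almost every directed network is determined by a single generic trajectory observed at polylogarithmically many nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the affine system $x_{t+1}=Ax_t+c$ when $A$ is the adjacency matrix of an unknown directed graph on $d$ nodes, with loops allowed. The initial state and the forcing term are also unknown. Samples of one trajectory at a few nodes are known to reveal eigenvalues of $A$. We prove that they typically determine the whole graph.

Fix any set of at least $\log^{32}d$ nodes, and suppose that $x_1-x_0$ excites every mode. For all but a vanishing fraction of graphs as $d\to\infty$, the first $2d+1$ samples at these nodes determine the graph among all directed graphs on $d$ nodes, up to a relabeling of the unobserved nodes. The result extends to continuous time with a rational sampling step. One observed node does not suffice. This is a uniqueness theorem, and it gives no efficient algorithm.

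## 1 Introduction

Linear dynamics on directed networks describe the early spread of infections and the activity of linearized neural circuits. Often the wiring is unknown, the process can be watched only once, and sensors reach few nodes. We consider
$$x_{t+1}=Ax_t+c,\qquad x_0=b,\tag{1}$$
where the $d\times d$ matrix $A$ and the vectors $b,c\in\mathbb C^d$ are unknown. Only the coordinates in a fixed set $\Omega\subset[d]$ are recorded.

Cheng and Tang [5], extending Aldroubi and Krishtal [1], characterized the eigenvalues that these samples determine. They asked when the eigenspace projections can be recovered too. For unrestricted matrices there is a basic obstruction. If an invertible matrix $P$ leaves the observed coordinates unchanged, then $(PAP^{-1},Pb,Pc)$ produces the same samples. Such matrices $P$ form a family with $d(d-|\Omega|)$ parameters. For an unweighted network, however, the question is whether this family produces a second matrix of zeros and ones.

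**Problem 1.** Let $A$ be the adjacency matrix of a directed graph. How many nodes must be observed for one trajectory of (1) to determine the graph, up to a relabeling of the unobserved nodes?

### 1.1 Summary of contributions

We show that $\lceil\log^{32}d\rceil$ nodes suffice for almost every directed graph with loops allowed, provided that the trajectory excites every mode (Theorem 2). The samples then determine every arc between hidden nodes, and hence every eigenspace projection, up to relabeling. The competing graph, initial state and forcing term are arbitrary. The exponent 32 has not been optimized.

The underlying result is that, for almost every graph, the matrix $P$ above must be a permutation matrix (Theorem 1). The proof has three steps.

1. The sensors generate the whole lattice $\mathbb Z^d$. A similarity between two typical graphs therefore lies in $GL_d(\mathbb Z)$.
2. The sensors bound $P$ on spectral subspaces of polylogarithmic dimension. This confines $P$ to a fixed list of $e^{o(d^2)}$ matrices.
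3. With high probability, only permutation matrices in this list carry a random graph to a graph while fixing the sensors.

A counting argument then removes the assumption that the competing graph is typical.

### 1.2 Connection with other fields and related work

**Connection to system identification.** Identifiability from one fully observed trajectory was characterized in [8, 21]. For unrestricted matrices and unknown initial states, every coordinate must be observed [12]. The ambiguity of partially observed networks is studied in [6, 11]. The sufficient condition of [24] concerns the weights of a known undirected graph, excited and observed on a zero forcing set. Such a set is at least as large as the minimum degree, which is of order $d$ for a typical graph.

**Connection to spectral determination of graphs.** Haemers' conjecture asserts that almost all undirected graphs are determined by their spectrum; see [7]. The closest result to ours is Xiang's theorem [26] that almost all undirected graphs are determined by their spectrum together with that of their complement. That theorem, like [25, 27], studies the denominators of a rational *orthogonal* similarity. An integral orthogonal matrix is automatically a signed permutation. For directed graphs the similarity need not be orthogonal, and integrality still leaves the infinite group $GL_d(\mathbb Z)$. Steps 2 and 3 address this difficulty. We know of no earlier determination theorem of this type for almost all directed graphs.

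**Connection to random matrix theory.** Several of our techniques have precedents. Listing the dangerous primes before exposing further rows follows [17]. The singular value estimates follow [19, 23]. Lemma 8 is an upper bound of local circular law type [2], for which we give a direct proof. Lemma 5 combines the Fourier method of [13], comparison with lazy walks [15], the counting viewpoint of [10], and a greedy selection as in [3]. A comparison with a gain exponential in the dimension appears in [14].

### 1.3 Notation

Write $\mathcal M_d=\{0,1\}^{d\times d}$ and $L=\log d$, and take $d$ large. The $|\Omega|\times d$ matrix $S$ selects the coordinates in $\Omega$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The submatrix with rows $I$ and columns $J$ is $X(I,J)$, and a colon denotes all indices. Eigenvalues are counted with algebraic multiplicity.

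The letter $C$ denotes absolute constants, which may change between occurrences. "With high probability" (whp) means with probability $1-o(1)$.

A vector $w$ is *cyclic* for $A$, or *excites every mode*, if the vectors $A^tw$ span $\mathbb C^d$. The set $\Omega$ is *universal* for $A$ if the rows of the matrices $SA^t$ span $\mathbb C^d$. This agrees with the notion in [5, Theorem 2].

### 1.4 Preliminaries

In probabilistic statements $A$ is uniform on $\mathcal M_d$. Put
$$W=2A=\mathbf 1\mathbf 1^T+\Xi,\qquad G(z)=(z-W)^{-1},$$
so that $\Xi$ has independent uniform signs as entries. We set $\|G(z)\|=\infty$ on the spectrum. We use the following facts.

**(F1)** Over any field, a uniform $0/1$ vector lies in a given subspace of codimension $u$ with probability at most $2^{-u}$ [18].

**(F2)** Whp $A$ has simple spectrum and $e_1$ is cyclic for $A$ [16, Theorem 1.11 and Corollary 1.19].

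**(F3)** There is an absolute constant $B\ge2$ such that $\mathbb P(\|G(z)\|\ge d^B)\le d^{-100}$ for each fixed $|z|\le3d$ [22, Theorem 2.1].

**(F4)** We have $\|\Xi\|\le3\sqrt d$ except with probability $e^{-d/C}$. If $\Xi_0$ is a random sign matrix with at least $d/2$ rows, and $x,v$ are fixed complex vectors, then $\|\Xi_0x-v\|\ge\sqrt d\,\|x\|/C$ except with probability $e^{-d/C}$. The first bound is standard. The second follows from the Paley–Zygmund and Chernoff inequalities.

**(F5)** If $n$ of the real numbers $a_i$ satisfy $|a_i|\ge\eta$, then $\sum\pm a_i$ lies in a given interval of length $\eta$ with probability at most $n^{-1/2}$ [9].

**(F6)** Let $X=(v+\xi)^*Q(v+\xi)$, where $\xi$ is a random sign vector, $v$ is fixed and $Q\succeq0$. Then
$$\operatorname{Var}X\le4\|Q\|\,\mathbb EX,\qquad \mathbb P(X<\tfrac12\mathbb EX)\le4\exp\Big(-\frac{\mathbb EX}{C\|Q\|}\Big).$$
Indeed, $\mathbb EX=v^*Qv+\operatorname{tr}Q$, so $\|Qv\|^2+\|Q\|_F^2\le\|Q\|\,\mathbb EX$. This bounds the variance. The tail bound follows by applying Hoeffding's inequality to the linear part and the Hanson–Wright inequality [20] to the quadratic part.

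## 2 Main Results

### 2.1 Rigidity of almost every graph

**Definition 1.** A matrix $A\in\mathcal M_d$ is *$\Omega$-rigid* if $\Omega$ is universal for $A$ and every $P\in GL_d(\mathbb C)$ with $SP=S$ and $PAP^{-1}\in\mathcal M_d$ is a permutation matrix.

**Theorem 1.** *Fix $\Omega\subset[d]$ with $|\Omega|\ge\log^{32}d$. Then whp $A$ is $\Omega$-rigid.*

Rigidity is preserved when $\Omega$ is enlarged. In the proof of Theorem 1, including Sections 3–5 and the Appendix, we may therefore take
$$\Omega=[m],\qquad m=\lceil L^{32}\rceil.$$

**Definition 2.** A matrix $P$ is *tame* if $\|P\|\le d^B$ and $P=P_1+P_2$ for complex matrices satisfying
$$\|P_1\|_*\le d^{3/2}/L^{10},\qquad \operatorname{rank}P_2\le2d^{0.95}.$$

The next three propositions are proved in Sections 3, 4 and 5.

**Proposition 1.** *Whp the rows of the matrices $SA^t$, $t\ge0$, generate the group $\mathbb Z^d$.*

**Proposition 2.** *There is a set $\mathcal R\subset\mathcal M_d$ of probability $1-o(1)$ with the following property. If $A,A'\in\mathcal R$ and an invertible $P$ satisfies $PA=A'P$ and $SP=S$, then $P$ is tame.*

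**Proposition 3.** *Whp every tame $P\in GL_d(\mathbb Z)$ with $SP=S$ and $PAP^{-1}\in\mathcal M_d$ is a permutation matrix.*

*Proof of Theorem 1.* Write $A\sim A'$ if $PA=A'P$ and $SP=S$ for some invertible $P$. This is an equivalence relation. Let $\Gamma$ be the group of permutation matrices fixing $\Omega$ pointwise. It acts on $\mathcal M_d$ by conjugation, and each equivalence class is a union of orbits.

Let $\mathcal G$ consist of the matrices in $\mathcal R$ that satisfy the conclusions of Propositions 1 and 3. Suppose that $A,A'\in\mathcal G$ are equivalent through $P$. Since $SA'^tP=SA^t$, right multiplication by $P$ maps $\mathbb Z^d$ onto itself. Thus $P\in GL_d(\mathbb Z)$. By Propositions 2 and 3, $P\in\Gamma$. Hence each class contains at most one orbit that meets $\mathcal G$.

A permutation moving $j$ nodes moves at least $jd$ ordered pairs, so it fixes at most $2^{d^2-jd/2}$ matrices. There are at most $d^j$ such permutations. By Burnside's lemma, the number of orbits is $(1+o(1))N$, where $N=2^{d^2}/|\Gamma|$.

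The set $\mathcal G$ meets at least $(1-o(1))N$ orbits, so only $o(N)$ orbits miss it. Delete from $\mathcal G$ every matrix equivalent to a member of one of those orbits. This affects $o(N)$ orbits, and hence $o(2^{d^2})$ matrices.

For each remaining $A$, the equivalence class is a single orbit. If $P$ is as in Definition 1, then $PAP^{-1}=\Pi A\Pi^T$ for some $\Pi\in\Gamma$. The matrix $\Pi^TP$ commutes with $A$, so $SA^t\Pi^TP=SA^t$ for all $t$. Universality gives $P=\Pi$. ∎

### 2.2 Discrete-time affine systems

**Lemma 1.** *Let $A$ be $\Omega$-rigid and let $w$ be cyclic for $A$. Suppose that $A'\in\mathcal M_d$ and $w'\in\mathbb C^d$ satisfy $SA^tw=SA'^tw'$ for $0\le t<2d$. Then $A'=\Pi A\Pi^T$ and $w'=\Pi w$ for a permutation matrix $\Pi$ fixing $\Omega$ pointwise.*

*Proof.* The Cayley–Hamilton theorem for $A\oplus A'$ extends the equality to all $t$. If a polynomial $f$ satisfies $f(A')w'=0$, then $SA^tf(A)w=0$ for all $t$, so $f(A)w=0$. Thus $f(A')w'\mapsto f(A)w$ is a well-defined linear map from a subspace of $\mathbb C^d$ onto $\mathbb C^d$. It must be a bijection of $\mathbb C^d$. Its inverse $P$ satisfies $PA=A'P$, $SP=S$ and $Pw=w'$. Now apply rigidity. ∎

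**Theorem 2.** *Fix $\Omega\subset[d]$ with $|\Omega|\ge\log^{32}d$. All but $o(2^{d^2})$ matrices $A\in\mathcal M_d$ have the following properties. Let $x_t$ solve (1), and put $w=x_1-x_0$. Let $x'_t$ solve (1) with arbitrary parameters $A'\in\mathcal M_d$ and $b',c'\in\mathbb C^d$.*

*(a) For every $c$, the vector $w$ is cyclic for all $b$ outside a union of $d$ affine hyperplanes.*

*(b) If $w$ is cyclic and $Sx_t=Sx'_t$ for $0\le t\le2d$, then there is a permutation matrix $\Pi$ fixing $\Omega$ pointwise such that*
$$A'=\Pi A\Pi^T,\qquad x'_t-x'_0=\Pi(x_t-x_0)\quad(t\ge0).$$

*(c) Suppose that $w$ has distance $\kappa>0$ from the noncyclic vectors. Then $A'=\Pi A\Pi^T$ for such a $\Pi$ as soon as $\|Sx_t-Sx'_t\|\le\kappa d^{-7d^2}$ for $0\le t\le2d$.*

*Proof.* By Theorem 1, (F2) and (F3), whp $A$ is rigid, has simple spectrum, and does not have the eigenvalue 1.

(a) The vector $w=(A-I)b+c$ is cyclic unless it is annihilated by one of the $d$ left eigenvectors. Each of these conditions is a nontrivial affine equation in $b$.

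(b) We have $x_{t+1}-x_t=A^tw$, and likewise for the second system with $w'=x_1'-x_0'$. Apply Lemma 1.

(c) Let $O$ have the block rows $(SA^t,\,-SA'^t)$, $0\le t<2d$. This integer matrix has norm at most $d^{3d}$ and rank at most $2d$. The product of its nonzero singular values is at least 1, so each is at least $d^{-6d^2}$. Hence $(w,w')$ is at distance less than $\kappa$ from some $(\tilde w,\tilde w')\in\ker O$. The vector $\tilde w$ is cyclic, and Lemma 1 applies. ∎

Part (b) also holds for the system matrix $\alpha I+\beta A$ with known $\alpha$ and $\beta\ne0$, as in linearized epidemic models. Its observed increments determine $SA^tw$ for $t<2d$.

**Corollary 1.** *Fix $\Omega$ as above. Whp $A$ is determined in $\mathcal M_d$, up to isomorphism, by the list of spectra of $A$ and of $A+e_1e_i^T$, $i\in\Omega$.*

*Proof.* The identity
$$\det(z-A-e_1e_i^T)=\det(z-A)\big(1-e_i^T(z-A)^{-1}e_1\big)$$
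shows that these spectra determine every $SA^te_1$. Apply Theorem 1, (F2) and Lemma 1. ∎

**Remark 1 (one sensor is not enough).** Let $\Omega=\{1\}$. By (F2), whp $\Omega$ is universal for both $A$ and $A^T$. Their $d\times d$ observability matrices conjugate them to the same companion matrix. Hence $PA=A^TP$ and $SP=S$ for some invertible $P$, and $A^T$ reproduces the samples of every trajectory of $A$. The two graphs are isomorphic with probability at most $d!\,2^{-(d^2-d)/2}=o(1)$.

### 2.3 Extension to continuous time

**Theorem 3.** *Let $A$ be $\Omega$-rigid and let $h>0$ be rational. Suppose that $\dot x=Ax+c$, $x(0)=b$, and that $Ab+c$ is cyclic. Then the samples $Sx(th)$, $t=0,\dots,2d$, determine $A$ in $\mathcal M_d$ up to a relabeling of the unobserved nodes.*

*Proof.* The increments are $e^{thA}w$, where $w=\int_0^he^{sA}\,ds\,(Ab+c)$. Since $\pi$ is transcendental, $z\mapsto e^{hz}$ is injective on the algebraic numbers. The integral is therefore invertible, and $w$ is cyclic.

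For any competitor $A'$, this injectivity and the nonvanishing derivative of $e^{hz}$ show that $A\oplus A'$ is a polynomial in $e^{hA}\oplus e^{hA'}$. Equality of the observed increments extends to all $t$ by Cayley–Hamilton. It follows that $SA^tw=SA'^tw'$ for all $t$. Apply Lemma 1. ∎

## 3 Universal sampling sets over the integers

*Proof of Proposition 1.* Put $H=A(\Omega^c,\Omega^c)$ and $F=A(\Omega,\Omega^c)$. If the conclusion fails, the rows of the $SA^t$ fail to span modulo some prime $p$. Their common kernel is invariant under $A$, so over $\overline{\mathbb F}_p$ it contains an eigenvector. This gives
$$Hv=\lambda v,\qquad Fv=0,\qquad v\ne0.\tag{2}$$

We first bound the dimensions of all eigenspaces of $H$. Let $H_j$ be its leading $j\times j$ submatrix, and put $\mu=\lceil L^2\rceil$. Over any field, if $H_j-\lambda$ has corank $u$, then $H_{j+1}-\lambda$ has corank at most $u+1$. Equality requires the first $j$ entries of the new row to lie in the row space of $H_j-\lambda$. By (F1), this has conditional probability at most $2^{-u}$.

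A union bound over $j$ and the eigenvalues of $H_j$ shows that all complex coranks are at most $\mu$, except with probability $d^22^{-\mu}$.

Suppose that $H_j$ satisfies this bound. By the rational canonical form, $\mathbb Q^j$ has $\mu$ generators as a $\mathbb Q[H_j]$-module. Thus some maximal minor of $(V,H_jV,\dots,H_j^{j-1}V)$ is a nonzero polynomial of degree $j$ in the entries of a $j\times\mu$ matrix $V$. It is nonzero at some $V$ with entries in $\{0,\dots,j\}$. Its value there is $d^{O(d^2)}$, so it has at most $d^3$ prime factors.

Modulo every other prime, all coranks are at most $\mu$. Hence at most $d^4$ pairs $(p,\lambda)$ have corank $\mu+1$, and these pairs are determined by $H_j$. A second union bound, of total size $d^52^{-\mu}$, shows that whp every eigenspace of $H$, in every characteristic, has dimension at most $\mu+1$.

Condition on such an $H$, and split the rows of $F$ into two halves $F_1,F_2$. A random row vanishes on a given nonzero subspace with probability at most $1/2$. By Chernoff's inequality, each half is injective on a given eigenspace except with probability $e^{-m/C}$.

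Thus whp $F_1$ is injective on every complex eigenspace. The matrix with block rows $F_1H^t$, $t<d$, then has a nonzero maximal minor. Every prime in (2) divides this minor, which leaves at most $d^4$ pairs $(p,\lambda)$. These pairs do not depend on $F_2$. Except with probability $d^4e^{-m/C}$, the matrix $F_2$ is injective on all their eigenspaces. This excludes (2). ∎

## 4 Bounding the similarity

In the Gaussian model, a typical eigenprojection has norm of order $\sqrt d$ [4]. Estimating $P$ one eigenvector at a time can therefore be expected to give only $\|P\|_*\lesssim d^{3/2}$. Every sign matrix satisfies that bound. We improve it by grouping the eigenvalues into squares of side
$$\ell=L^{15}.$$
The projection for a square is controlled by its perimeter, which gains a factor $\ell$.

For a square $\omega$, let $E_\omega$ be the spectral projection of $W$ for the eigenvalues in $\omega$. Call a unit vector *spread* if at least $\gamma d$ of its coordinates have modulus at least $\gamma/\sqrt d$, where $\gamma$ is the constant of Lemma 6. Lemmas 6–8 are proved in the Appendix.

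**Lemma 2.** *There is a deterministic tiling of $\mathbb C$ by half-open squares of side $\ell$ such that whp some family $\mathcal C$ of its squares has the following properties.*

*(i) All but $d^{0.95}$ eigenvalues of $W$ lie in squares of $\mathcal C$.*

*(ii) If $\omega\in\mathcal C$ and $x\in\operatorname{ran}E_\omega$, then $\|x\|\le C\sqrt{d/m}\,\|Sx\|$.*

*(iii) $\sum_{\omega\in\mathcal C}\|SE_\omega\|_*\le\sqrt{m/d}\;d^{3/2}/L^{11}$.*

*Proof.* **Choice of squares.** Put $\delta=d^{-0.1}$. By averaging over translates, choose the grid so that the expected number of eigenvalues within $2\delta$ of its lines is at most $\delta d$.

Consider the $O(d/\ell^2)$ squares meeting $\{|z|\le3\sqrt d\}$. When $\|\Xi\|\le3\sqrt d$, they contain all eigenvalues but one. This follows from the Bauer–Fike theorem and continuity, since $\mathbf 1\mathbf 1^T$ is normal with eigenvalues $0,\dots,0,d$. By Lemma 8, whp each square contains at most $C\ell^2$ eigenvalues.

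Define
$$\mathcal Z=\{|z|\le5\sqrt d:\|G(z)\|>d^{0.9}\},\qquad g(z)=\min(\|G(z)\|,d^{0.9}).$$
Lemma 7(a) gives $\mathbb E\operatorname{area}(\mathcal Z)\le Cd^{0.6}$, and $\mathbb Eg(z)\le CL\sqrt d$ for $|z|\le5\sqrt d$.

Put one of the squares in $\mathcal C$ if no eigenvalue is within $2\delta$ of its boundary and its $\delta$-neighborhood meets $\mathcal Z$ in area at most $\delta^2/L$. The expected number of rejected squares is
$$O(\delta d+d^{0.6}L/\delta^2)=O(d^{0.9}).$$
Markov's inequality gives (i).

**The projections.** Let $z\in\partial\omega$ with $\omega\in\mathcal C$. Let $\bar g(z)$ be the mean of $g$ on the disk of radius $\delta$ about $z$. On this disk $\log\|G\|$ is subharmonic. By Lemma 7(c), it is at most $\log g+BL\,\mathbf 1_{\mathcal Z}$ there. Averaging and applying Jensen's inequality yields
$$\|G(z)\|\le C\bar g(z)\le Cd^{0.9}.\tag{3}$$

Since $E_\omega=\frac1{2\pi i}\oint_{\partial\omega}G(z)\,dz$, Lemma 7(b) gives
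$$\sum_{\omega\in\mathcal C}\|E_\omega\|_*\le C\int\big(L^2\bar g(z)+L\sqrt d\big)\,|dz|.$$
The integral is over the boundaries of all the squares considered, whose total length is $O(d/\ell)$. Its expectation is $O(d^{3/2}/L^{12})$. Therefore whp
$$\sum_{\omega\in\mathcal C}\|E_\omega\|_*\le d^{3/2}/L^{11.5}.\tag{4}$$

If $z_\omega$ is the center of $\omega$, the contour form of $(W-z_\omega)^2E_\omega$ and (3) give
$$\|(W-z_\omega)^2E_\omega\|\le C\ell^3d^{0.9}<\gamma d.$$
By Lemma 6, every unit vector in $\operatorname{ran}E_\omega$ is spread.

**The sensors.** The family $\mathcal C$, the dimension bounds, (4) and spreadness are all invariant under relabeling the nodes. So is the law of $A$. We may therefore fix a matrix with these properties and take $\Omega$ to be a uniformly random $m$-set.

For a fixed spread vector, the hypergeometric tail bound gives $\|Sx\|\ge\sqrt{m/d}/C$ except with probability $e^{-m/C}$. The unit spheres of all the spaces $\operatorname{ran}E_\omega$ have $d^{-1}$-nets of total size $e^{O(\ell^2L)}=e^{o(m)}$. A union bound and $\|S\|=1$ prove (ii).

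Finally, $\mathbb E\|Sx\|\le\sqrt{m/d}\,\|x\|$ for every $x$. The singular value decomposition then gives $\mathbb E\|SX\|_*\le\sqrt{m/d}\,\|X\|_*$ for every $X$. Property (iii) follows from (4) and Markov's inequality. ∎

*Proof of Proposition 2.* Let $\mathcal R$ consist of the matrices satisfying the conclusions of Lemma 2 and Lemma 7(b),(c). Primes denote objects belonging to $A'$. The matrices $W$ and $W'$ have the same spectrum, and
$$PE_\omega=E'_\omega P,\qquad SG'(z)P=SG(z).$$

Put $P_1=\sum_{\omega\in\mathcal C\cap\mathcal C'}PE_\omega$. By (i), $\operatorname{rank}(P-P_1)\le2d^{0.95}$. By (ii) for $A'$,
$$\|PE_\omega\|_*\le C\sqrt{d/m}\,\|SPE_\omega\|_*=C\sqrt{d/m}\,\|SE_\omega\|_*.$$
Thus (iii) gives $\|P_1\|_*\le d^{3/2}/L^{10}$.

It remains to bound $\|P\|$. Take the union of the disks of radius $d^{-5}$ about the eigenvalues. Each component $\mathcal D$ has diameter at most $2d^{-4}$, and the total boundary length is at most $2\pi d^{-4}$.

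Fix $z_0\in\mathcal D$. By Lemma 7(b), the stacked matrix $T'(z)=\binom{z-W'}{S}$ has, at $z_0$, a left inverse $U_0$ of norm at most $d^2$. Hence
$$(U_1(z),U_2(z))=(U_0T'(z))^{-1}U_0$$
is a holomorphic left inverse near $\overline{\mathcal D}$, of norm at most $2d^2$. Multiply $U_1(z-W')+U_2S=I$ on the right by $G'P$. This gives
$$G'P=U_1P+U_2SG.$$
The first term on the right is holomorphic. Integrating and summing over the components, we obtain
$$P=\frac1{2\pi i}\sum_{\mathcal D}\oint_{\partial\mathcal D}U_2(z)SG(z)\,dz.$$
Lemma 7(c) now gives $\|P\|\le4d^{B-2}\le d^B$. ∎

## 5 Tame integer similarities

**Lemma 3.** *There are at most $\exp(Cd^2/L^9)$ tame integer matrices.*

*Proof.* Let $r=\lceil d/L^{10}\rceil$. Removing the $r$ largest terms in the singular value decomposition of $P_1$ leaves squared Frobenius norm at most $\|P_1\|_*^2/r\le d^2/L^{10}$. Thus $P$ is within Frobenius distance $d/L^5$ of a matrix of rank at most $2r$ and norm at most $2d^B$.

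Rounding the factors in a rank factorization gives a 1-net of size $d^{O(rd)}$ for such matrices. Replace each net point by a nearest integer matrix. One of the resulting matrices $P_0$ satisfies $\|P-P_0\|_F\le3d/L^5$. The entries of $P-P_0$ are integers, so their absolute values sum to at most $9d^2/L^{10}$. There are at most $(2d^2+1)^{9d^2/L^{10}}$ such differences. ∎

**Lemma 4.** *Let $s$ be a positive integer and $P\in GL_d(\mathbb Z)$. Suppose that $\operatorname{rank}(P-\Delta)>57s$ for every signed permutation matrix $\Delta$. Then*
$$\mathbb P(PAP^{-1}\in\mathcal M_d)\le e^{-sd/8}.$$

*Proof.* Choose sets $I,J_1,J_2$ of a common size $u$, as large as possible, such that $J_1\cap J_2=\varnothing$ and both $P(I,J_1)$ and $P(I,J_2)$ are invertible.

**Case 1: $u\ge s$.** Let $a,a'$ be independent uniform $0/1$ vectors. Fourier inversion and Cauchy–Schwarz give
$$\mathbb P\big(P(I,:)a=P(I,:)a'\big)
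\le\prod_{\nu=1}^2\Big(\int_{[0,1]^u}\prod_{j\in J_\nu}\cos^4\big(\pi\langle\xi,P(I,j)\rangle\big)\,d\xi\Big)^{1/2}
=(3/8)^u.$$
The equality holds because a nonsingular integer matrix preserves Haar measure on the torus.

The random matrix $P(I,:)A$ therefore has collision probability at most $(3/8)^{ud}$. On the event in question it belongs to $\{0,1\}^{u\times d}P$, a set of size $2^{ud}$. By Cauchy–Schwarz, the probability is at most $(3/4)^{ud/2}\le e^{-sd/8}$.

**Case 2: $u<s$.** For $i\notin I$ and $\nu=1,2$, subtract from row $i$ the combination of the rows in $I$ that makes it vanish on $J_\nu$. One of the two resulting rows has at most one nonzero entry outside $J_1\cup J_2$. Otherwise we could enlarge all three sets.

It follows that $P$ differs by rank at most $3s$ from a rational matrix with at most one nonzero entry per row. That matrix has rank at least $d-3s$. Changing at most $3s$ rows makes it an invertible monomial matrix. Permuting the rows of $P$ affects neither the hypothesis nor the event. We may thus assume
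$$P=\Delta+R,\qquad \Delta=\operatorname{diag}(\delta_i),\qquad \delta_i\in\mathbb Q\setminus\{0\},\qquad \operatorname{rank}R\le6s.$$

Suppose that $|\delta_i|=\delta$ for all but at most $51s$ indices. Then $\operatorname{rank}(P-\delta D)\le57s<d$ for a diagonal sign matrix $D$. So $\delta$ is a positive rational eigenvalue of $DP\in GL_d(\mathbb Z)$, and $\delta=1$. This contradicts the hypothesis. Consequently at least $51sd$ ordered pairs $(i,j)$ have $|\delta_i|\ne|\delta_j|$.

If $A'=PAP^{-1}\in\mathcal M_d$, then
$$\Delta A-A'\Delta=A'R-RA$$
has rank at most $12s$. Its $(i,j)$ entry lies in $\{0,\delta_i,-\delta_j,\delta_i-\delta_j\}$. A matrix is determined by the rows and columns through a maximal nonsingular submatrix. Hence there are at most $4^d4^{24sd}\le2^{50sd}$ possibilities. Each determines $A_{ij}$ whenever $|\delta_i|\ne|\delta_j|$. The probability is therefore at most $2^{-sd}$. ∎

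To remove the remaining low-rank term we need a counting estimate. For an integer matrix $Y$ with $n$ columns, let
$$\rho(Y)=\max_v\mathbb P(Ya=v),\qquad a\text{ uniform in }\{0,1\}^n.$$
Call an $r\times n$ matrix *$k$-robust* if it has $k$ disjoint sets of $\lceil r/2\rceil$ linearly independent columns.

**Lemma 5.** *There is an absolute constant $k$ such that, for $d/2\le n\le d$ and $1\le r\le d/L^7$,*
$$\sum_Y\rho(Y)^n\le100^{-rn}.$$
*The sum is over the $k$-robust integer $r\times n$ matrices with entries of modulus at most $d^{B+1}$.*

*Proof.* Let $y_j$ be the columns of $Y$, and put
$$\phi_K(\xi)=\prod_{j\in K}|\cos(\pi\langle\xi,y_j\rangle)|.$$
All integrals are over $[0,1]^r$. Fourier inversion gives $\rho(Y)\le\int\phi_K$ for every $K\subset[n]$.

**A prime that preserves rank.** Choose a nonzero maximal minor from each of the $k$ independent sets. Their product has $O(rL)$ prime factors, counted with multiplicity. There are more than $L^{3/2}$ primes in $[L^2,2L^2]$, so one of them, $q$, occurs at most $r/4$ times.

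The corank of a square integer matrix modulo $q$ is at most the $q$-adic valuation of its determinant. We therefore obtain disjoint sets $K_1,\dots,K_k$, each of size at least $r/4$ and each independent modulo $q$. Let $K$ be their union.

For every real $x$,
$$\frac1q\sum_{t=0}^{q-1}|\cos\pi(x+t/q)|^k\le\frac1{\sqrt k}+\frac2q\le\frac2{\sqrt k}.$$
If $u$ is uniform in $\mathbb F_q^r$, the residues $\langle u,y_j\rangle$, $j\in K_\nu$, are independent and uniform. Hölder's inequality gives, for every $\xi$,
$$\mathbb E_u\phi_K(\xi+u/q)\le\theta^r,\qquad \theta=(2/\sqrt k)^{1/4}.\tag{5}$$
Fix $k$ so that $7\theta\le1/100$.

**A small set containing most columns.** Let the $\varepsilon_j$ be independent, taking the values $0,1,-1$ with probabilities $3/4,1/8,1/8$. Let $p_I$ be the distribution of $\sum_{j\in I}\varepsilon_jy_j$. Its Fourier transform is
$$\psi_I(\xi)=\prod_{j\in I}\big(1-\tfrac12\sin^2(\pi\langle\xi,y_j\rangle)\big)>0.$$
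Thus $p_I(0)=\max p_I\ge d^{-O(r)}$. For $j\notin I$ we also have
$$p_{I\cup\{j\}}(0)=\tfrac34p_I(0)+\tfrac14p_I(y_j).$$

Start with $I=\varnothing$. Add an unused index $j\notin K$ whenever $p_I(y_j)<p_I(0)/2$. Each addition multiplies $p_I(0)$ by at most $7/8$, so the process stops after $O(rL)$ steps. Every unused column outside $K$ then lies in
$$\mathcal N_I=\{y:p_I(y)\ge p_I(0)/2\},\qquad |\mathcal N_I|\le2/p_I(0).$$

Run this process $2q^2$ times without reusing indices. Together with $K$, the resulting sets use $O(rL^5)=O(d/L^2)$ columns. By Hölder's inequality, one of these sets $I$ satisfies
$$\rho(Y)\le\int\phi_K\,\phi_I^{2q^2}.$$

Since $|\sin\pi qx|\le q|\sin\pi x|$,
$$|\cos\pi x|^{2q^2}\le e^{-\sin^2\pi qx}\le1-\tfrac12\sin^2\pi qx.$$
Hence $\phi_I(\xi)^{2q^2}\le\psi_I(q\xi)$. The latter function is invariant under the translations in (5). Averaging over them gives
$$\rho(Y)\le\theta^r\int\psi_I(q\xi)\,d\xi=\theta^rp_I(0).\tag{6}$$

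**Summation.** There are at most $3^n$ choices for the used indices and their subset $I$. There are $e^{o(rd)}$ choices for the used columns. These choices determine $p_I$, and all other columns lie in $\mathcal N_I$. By (6), their total contribution is at most
$$(2/p_I(0))^n\,(\theta^rp_I(0))^n=2^n\theta^{rn}.$$
The whole sum is at most $6^ne^{o(rd)}\theta^{rn}\le(7\theta)^{rn}$. ∎

*Proof of Proposition 3.* Each step below discards an event of probability $o(1)$ and then applies to all admissible $P$ simultaneously. Write $A'=PAP^{-1}$.

**Step 1: reduction to low rank.** Apply Lemmas 3 and 4 with $s=\lfloor d/L^8\rfloor$. Whp every admissible $P$ differs from a signed permutation matrix by rank at most $57s\le d/L^7$. After permuting the rows of $P$ and relabeling $A'$, we have
$$P=D+R,\qquad \operatorname{rank}R\le d/L^7,$$
where $D$ is a diagonal sign matrix and $R$ is integral. The rows of $P$ still include $e_i^T$ for every $i\in\Omega$. Moreover,
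$$RA=A'R+N,\qquad N=A'D-DA\in\{-2,\dots,2\}^{d\times d}.\tag{7}$$

**Step 2: $R$ has few nonzero columns.** Choose $J\subset[d]$ to minimize
$$|J|+2k\operatorname{rank}R(:,J^c).$$
Then $|J|\le2kd/L^7$. Put $r=\operatorname{rank}R(:,J^c)$ and $n=|J^c|$, and suppose that $r\ge1$.

By minimality, deleting up to $kr$ further columns leaves rank at least $r/2$. Choose $r$ rows $I$ such that $Y=R(I,J^c)$ has rank $r$. Its columns have the same linear dependencies as those of $R(:,J^c)$, so $Y$ is $k$-robust. Equation (7) gives
$$YA(J^c,J^c)=Z+N(I,J^c)-R(I,J)A(J,J^c),\tag{8}$$
where $Z=(A'R)(I,J^c)$.

The rows of $Z$ lie in the row space of $Y$, and its entries are polynomially bounded integers. Given $Y$, it is therefore determined by $r$ columns, and has $d^{O(r^2)}=e^{o(rd)}$ possible values. There are at most $2^d$ choices of $J$, at most $5^{rn}$ values of $N(I,J^c)$, and $e^{o(rd)}$ values of $R(I,J)$.

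Fix these objects and condition on $A(J,J^c)$. Then (8) has probability at most $\rho(Y)^n$. By Lemma 5, the probability that any such equation holds is at most
$$\sum_{r\ge1}2^de^{o(rd)}(5/100)^{rn}=o(1).$$
Thus whp $r=0$, and $R$ vanishes outside the columns $J$.

**Step 3: the rows are coordinate vectors.** For $j\notin J$ we now have
$$PAe_j=A'Pe_j=D_{jj}A'e_j.$$
The entries on the left include $A_{ij}$ for every $i\in\Omega$. Except with probability $d2^{-m}$, every column of $A$ has a 1 in these rows. Therefore $D_{jj}=1$.

Each row $p$ of $P$ is a nonzero, polynomially bounded integer vector with at most $|J|+1$ nonzero entries. It satisfies $pAe_j\in\{0,1\}$ for all $j\notin J$. There are $e^{o(d)}$ possible pairs $(p,J)$.

If $p$ is not a coordinate vector $e_i^T$, then $\mathbb P(pAe_j\in\{0,1\})\le3/4$. This is immediate when $p$ has one nonzero entry. Otherwise, condition on all but two of the bits that have nonzero coefficients. At least three values remain, each of probability at least $1/4$.

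Since the columns of $A$ are independent, all these pairs are excluded except with probability $e^{o(d)}(3/4)^{d/2}$. Every row of the invertible matrix $P$ is therefore a coordinate vector. ∎

## 6 Conclusion and future work

For almost every directed graph with loops allowed, one trajectory that excites every mode determines the graph from polylogarithmically many nodes. In this class, the eigenspace projections sought in [5] are determined up to relabeling.

Three questions remain. First, the least sufficient number of sensors lies between $2$ and $\lceil\log^{32}d\rceil$, and we conjecture that it is $2$. Second, our proof gives no reconstruction method faster than exhaustive search. Third, we have not treated sparse or loopless graphs, or Laplacian and random walk dynamics.

## 7 Appendix

**Lemma 6.** *There is an absolute $\gamma>0$ such that the following holds except with probability $e^{-d/C}$. For all $|z|\le5\sqrt d$, all $j$, and all unit vectors $x$ that are not spread,*
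$$\|((W-z)x)_{[d]\setminus\{j\}}\|\ge\gamma\sqrt d,\qquad \|(W-z)^2x\|\ge\gamma d.$$

*Proof.* Such an $x$ is within $3\gamma$ of a unit vector $x_0$ with at most $\gamma d$ nonzero entries, taken from a fixed net of size $\exp(C\gamma\log(1/\gamma)d)$. Write
$$v=(W-z)x=(\Xi-z)x+\alpha\mathbf 1,\qquad (W-z)^2x=(\Xi-z)v+\beta\mathbf 1,$$
where $|\alpha|,|\beta|\le d^2$. Discretize $z,\alpha,\beta$ with mesh $d^{-3}$. This adds only polynomially many choices.

Fix these choices, and let $K$ be the support of $x_0$. The vector $v_0=(\Xi-z)x_0+\alpha\mathbf 1$ depends only on the columns of $\Xi$ in $K$. By (F4), its restriction to $K^c\setminus\{j\}$ has norm at least $\sqrt d/C$, except with probability $e^{-d/C}$. Condition on those columns and apply (F4) to the others. This gives
$$\|(\Xi-z)v_0+\beta\mathbf 1\|\ge d/C$$
with a failure probability of the same form.

These constants do not depend on $\gamma$, so the union bound succeeds for small $\gamma$. Since $\|\Xi-z\|\le8\sqrt d$, passing from the net to $x$ changes the two vectors by $O(\gamma\sqrt d)$ and $O(\gamma d)$. Taking $\gamma$ small enough proves the lemma. ∎

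**Lemma 7.** *(a) For fixed $|z|\le5\sqrt d$ and $\epsilon>0$,*
$$\mathbb P(\|G(z)\|\ge\sqrt d/\epsilon)\le C(\epsilon+d^{-1/2}).$$

*(b) Whp, for all $|z|\le3d$ and $x\in\mathbb C^d$,*
$$\|G(z)\|_*\le CL^2\|G(z)\|+CL\sqrt d,\qquad \|x\|\le d^2\Big\|\binom{z-W}{S}x\Big\|.$$

*(c) Whp $\|G(z)\|\le2d^B$ whenever $|z|\le2d+1$ and $z$ has distance at least $d^{-5}$ from the spectrum of $W$.*

*Proof.* (a) Assume $\epsilon\le1$. Let $h_j$ be the distance from column $j$ of $W-z$ to the span of the other columns. Outside the exceptional event of Lemma 6, a unit vector $x$ with $\|(W-z)x\|\le\epsilon/\sqrt d$ is spread. Since $|x_j|h_j\le\|(W-z)x\|$, at least $\gamma d$ indices then have $h_j\le\epsilon/\gamma$. By Markov's inequality, it suffices to bound $\mathbb P(h_j\le\epsilon/\gamma)$ for each $j$.

Choose a unit vector $\nu$, depending only on the other columns, such that $\nu^T$ annihilates them. Lemma 6 for $W^T$ shows that $\nu$ is spread except with probability $e^{-d/C}$. Its real or imaginary part then has $\gamma d/2$ entries of modulus at least $\gamma/(2\sqrt d)$. As $h_j\ge|\nu^T(W-z)e_j|$, (F5) gives the required bound.

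(b) Fix $z$ and $L^2\le j\le d/2$. Delete the first $j$ columns of $W-z$, and call the result $X_j$. By (F6), each remaining column has squared distance at least $j/2$ from the span of the others, except with probability $4e^{-j/C}$. The inverse squares of these distances are the diagonal entries of $(X_j^*X_j)^{-1}$. Hence
$$\operatorname{tr}(X_j^*X_j)^{-1}\le2d/j.$$

The smallest and the $j$th smallest singular values of $X_j$ are therefore at least $\sqrt{j/(2d)}$ and $j/\sqrt{2d}$. A union bound over $j$ and a $d^{-2}$-net of values of $z$ makes these bounds uniform, up to a factor 2.

By interlacing, the $2j$th smallest singular value of $W-z$ is at least $j/(C\sqrt d)$. Summing reciprocals proves the first inequality. Taking $j=m$ gives
$$\|x_{\Omega^c}\|\le\sqrt d\,\big(\|(W-z)x\|+5d\|Sx\|\big),$$
which proves the second.

(c) By (F3), Fubini's theorem and Markov's inequality, whp the set $\{|z|\le3d:\|G(z)\|>d^B\}$ has area at most $d^{-90}$. Take $z$ as in the statement. On the disk of radius $d^{-5}/2$ about $z$, the bound
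$$\|G(\zeta)\|\le\frac{\|\zeta-W\|^{d-1}}{|\det(\zeta-W)|}$$
gives $\log\|G(\zeta)\|\le CdL$. Subharmonicity now yields $\log\|G(z)\|\le BL+o(1)$. ∎

**Lemma 8.** *Fix $|z_0|\le4\sqrt d$. With probability $1-O(d^{-2})$, at most $C\ell^2$ eigenvalues of $W$ lie within distance $\ell$ of $z_0$.*

*Proof.* Put $\chi(z)=\det(W-z)$ and $\Phi(z)=\mathbb E|\chi(z)|^2$.

**Conditional second moments.** Reveal the rows indexed by $I$, and let $M$ be the conditional mean of $W-z$. Expand the determinant according to the set $K\subset I^c$ of rows taken from $\Xi$. Distinct minors of a random sign matrix are orthogonal in $L^2$, and a minor of order $j$ has second moment $j!$. The Laplace and Cauchy–Binet formulas give
$$Z_I:=\mathbb E\big[|\chi(z)|^2\mid\text{rows in }I\big]=\sum_{K\subset I^c}\zeta_K,\qquad \zeta_K=|K|!\,\det\big((MM^*)(K^c,K^c)\big).\tag{9}$$

For $I=\varnothing$ we have $M=\mathbf 1\mathbf 1^T-z$, so
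$$\Phi(z)=\int_0^\infty\det(t+MM^*)e^{-t}\,dt=\int_0^\infty(t+|z|^2)^{d-1}(t+|d-z|^2)e^{-t}\,dt.$$
For $|z|\le5\sqrt d$, this is within a constant factor of $d^2f(|z|^2)$, where
$$f(s)=\int_0^\infty(t+s)^{d-1}e^{-t}\,dt=e^s\int_s^\infty u^{d-1}e^{-u}\,du.$$
Here we used that inserting a factor $t$ multiplies the first integral defining $f$ by at most $d$.

The last integral is decreasing and log-concave in $s$. Thus $\log f$ is concave with derivative at most 1. Let brackets denote the mean over the circle $|z-z_0|=2\ell$. Since $\langle|z|^2\rangle=|z_0|^2+4\ell^2$,
$$\langle\log\Phi\rangle\le\log\Phi(z_0)+4\ell^2+C.$$
Also $\langle|\chi|^2/\Phi\rangle\le d^2$ except with probability $d^{-2}$. By concavity of the logarithm,
$$\langle\log|\chi|^2\rangle\le\log\Phi(z_0)+C\ell^2.\tag{10}$$

**A lower bound at the center.** Take $z=z_0$. For $i\notin I$, formula (9) expresses $Z_{I\cup\{i\}}$ as a positive semidefinite quadratic form in row $i$ of $W-z_0$. Its norm is at most
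$$\sum_{K\subset I^c:\ i\in K}\zeta_K/|K|.$$
These bounds sum over $i$ to at most $Z_I$. When $n$ rows remain, we can therefore choose the next row so that the norm is at most $Z_I/n$.

Write $Z_{I\cup\{i\}}/Z_I=1+\eta_n$. Conditionally on the past, (F6) gives
$$\mathbb E\eta_n=0,\qquad \mathbb E\eta_n^2\le4/n,\qquad \mathbb P(\eta_n<-1/2)\le4e^{-n/C}.$$
Continue until $n_0=\lceil L^2\rceil$ rows remain, declaring failure if some $\eta_n<-1/2$. Failure has probability $O(d^{-2})$.

The polynomial $1-\eta+2\eta^2$ is nonnegative, and it dominates $(1+\eta)^{-1}$ for $\eta\ge-1/2$. At the final step, therefore,
$$\mathbb E\big[\mathbf 1_{\text{no failure}}\,\Phi(z_0)/Z_I\big]\le\prod_{n=2}^d(1+8/n)\le d^8.$$
Thus $Z_I\ge d^{-10}\Phi(z_0)$ with probability $1-O(d^{-2})$.

Let $V$ be the Gram determinant of the revealed rows. Every row of $W-z_0$ has squared norm at most $36d$, so $Z_I\le V(36d)^{n_0}$. By (F3), except with probability $d^{-100}$, each row has distance at least $d^{-B}$ from the span of the others. Then $|\chi(z_0)|^2\ge Vd^{-2Bn_0}$. Combining these estimates gives
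$$\log|\chi(z_0)|^2\ge\log\Phi(z_0)-CL^3.\tag{11}$$

By Jensen's formula, each eigenvalue within $\ell$ of $z_0$ contributes at least $2\log2$ to $\langle\log|\chi|^2\rangle-\log|\chi(z_0)|^2$. Inequalities (10) and (11) finish the proof. ∎

## References

1. A. Aldroubi and I. Krishtal, *Krylov subspace methods in dynamical sampling*, arXiv:1412.1538.
2. P. Bourgade, H.-T. Yau and J. Yin, *Local circular law for random matrices*, Probab. Theory Related Fields 159 (2014).
3. M. Campos, M. Jenssen, M. Michelen and J. Sahasrabudhe, *Singularity of random symmetric matrices revisited*, Proc. Amer. Math. Soc. 150 (2022).
4. J. T. Chalker and B. Mehlig, *Eigenvector statistics in non-Hermitian random matrix ensembles*, Phys. Rev. Lett. 81 (1998).
5. J. Cheng and S. Tang, *Estimate the spectrum of affine dynamical systems from partial observations of a single trajectory data*, arXiv:2105.02945.
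6. M. Coutino, E. Isufi, T. Maehara and G. Leus, *State-space network topology identification from partial observations*, arXiv:1906.10471.
7. E. R. van Dam and W. H. Haemers, *Which graphs are determined by their spectrum?*, Linear Algebra Appl. 373 (2003).
8. X. Duan, J. E. Rubin and D. Swigon, *Identification of affine dynamical systems from a single trajectory*, Inverse Problems 36 (2020).
9. P. Erdős, *On a lemma of Littlewood and Offord*, Bull. Amer. Math. Soc. 51 (1945).
10. A. Ferber, V. Jain, K. Luh and W. Samotij, *On the counting problem in inverse Littlewood–Offord theory*, J. Lond. Math. Soc. 103 (2021).
11. J. Gill and J. S. Li, *Identifying network structure of linear dynamical systems: observability and edge misclassification*, arXiv:2509.14065.
12. L. Gong, *Identification and recovery of linear dynamics from partial trajectories*, arXiv:2610.04455.
13. G. Halász, *Estimates for the concentration function of combinatorial number theory and probability*, Period. Math. Hungar. 8 (1977).
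14. Z. Hunter, M. Kwan, L. Sauermann and M. Sawhney, *On random matrices with large corank*, preprint (2025).
15. J. Kahn, J. Komlós and E. Szemerédi, *On the probability that a random ±1-matrix is singular*, J. Amer. Math. Soc. 8 (1995).
16. K. Luh and S. O'Rourke, *Eigenvectors and controllability of non-Hermitian random matrices and directed graphs*, arXiv:2004.10543.
17. H. H. Nguyen and E. Paquette, *Surjectivity of near-square random matrices*, Combin. Probab. Comput. 29 (2020).
18. A. M. Odlyzko, *On subspaces spanned by random selections of ±1 vectors*, J. Combin. Theory Ser. A 47 (1988).
19. M. Rudelson and R. Vershynin, *The Littlewood–Offord problem and invertibility of random matrices*, Adv. Math. 218 (2008).
20. M. Rudelson and R. Vershynin, *Hanson–Wright inequality and sub-gaussian concentration*, Electron. Commun. Probab. 18 (2013).
21. S. Stanhope, J. E. Rubin and D. Swigon, *Identifiability of linear and linear-in-parameters dynamical systems from a single trajectory*, SIAM J. Appl. Dyn. Syst. 13 (2014).
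22. T. Tao and V. Vu, *Random matrices: the circular law*, Commun. Contemp. Math. 10 (2008).
23. T. Tao and V. Vu, with an appendix by M. Krishnapur, *Random matrices: universality of ESDs and the circular law*, Ann. Probab. 38 (2010).
24. H. J. van Waarde, P. Tesi and M. K. Camlibel, *Identifiability of undirected dynamical networks: a graph-theoretic approach*, arXiv:1803.05247.
25. W. Wang and C.-X. Xu, *A sufficient condition for a family of graphs being determined by their generalized spectra*, European J. Combin. 27 (2006).
26. Z. Xiang, *Almost all graphs are determined by their generalized spectrum*, arXiv:2610.11047.
27. D. Zhao, *Almost all graphs have no cospectral mates with height relative small to its order*, arXiv:2604.02165.
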